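\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}

\title{Network manipulation algorithm under random payoffs:\\ convergence without a contraction condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network manipulation algorithm of M\"uller and Shikhman is an inexact alternating minimization scheme. Its analysis requires a coupling constant, which grows with the condition number of the network, to be less than one. We treat arbitrary coupling, arbitrary networks and concave payoffs, assuming that the value of each node to each organization carries an independent Gaussian perturbation. If the subproblems are solved with accuracy $\delta$, then in expectation all but $O(\cW\log(1/\eps))$ rounds are equilibria up to $\eps$ and an error floor of expected size $O(\cW\delta)$. The exact algorithm converges linearly almost surely. The expected number of equilibria is at most $e^z$, and $\cW\le e^{3z/2}$. Here $z$ is proportional to the Gaussian width of the set of reachable states divided by the size of the perturbation, and it never increases with the horizon. For fixed finite coupling, a fixed number of organizations and aspired states at a fixed distance from the reachable ones, $\cW$ is polynomial on every network. The proofs rest on a dimension-free count of nearly critical values. It applies to a general class of two-block problems, which covers the projected gradient method, and in this class the bound $e^z$ is optimal.
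\end{abstract}

\section{Introduction}

Information that is placed in a network does not stay where it was put. If its spread is described by a column stochastic matrix $M$, a starting distribution $x$ turns into $M^tx$ after $t$ periods. M\"uller and Shikhman \cite{MS} study a market for such starting distributions. In it, $N$ agents choose at random among $K$ organizations, and the organizations adapt to the clients they attract. The resulting dynamics is an instance of Nesterov's alternating minimization scheme \cite{Nes}. The questions raised in \cite{MS} are whether it settles at an equilibrium, whether the equilibrium is unique, and how errors in the two steps accumulate. They are answered under the condition
\begin{equation}\label{eq:MS}
\frac{N\,[\kappa(M)]^{2t}}{\beta\,\sigma}<1 .
\end{equation}
Here $\kappa(M)$ is the condition number, $\beta$ measures the randomness of the agents' choices, and $\sigma$ is the concavity parameter of the payoffs.

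Condition \eqref{eq:MS} makes each round a contraction. It excludes singular networks and large populations, and on every primitive network with at least two nodes it fails at long horizons. Working with the states $M^tx$ in place of $x$ removes $\kappa(M)$ and leaves the condition $\lambda=N/(\beta\sigma)<1$ on the \emph{coupling} $\lambda$. This is only a change of variables. It does not tell us what happens for $\lambda\ge1$, where the potential may be nonconvex, nor which role the network plays there.

We address both points under one additional hypothesis, in the spirit of smoothed analysis \cite{ST}. The value of each node to each organization is perturbed by an independent centered Gaussian with standard deviation $s>0$. The network, the aspired states and the concave payoffs are arbitrary, and $\sigma=0$ is allowed. Put
\begin{equation}\label{eq:z}
w_t=\E\max_{1\le j\le n}\la \xi,M^te_j\ra,\qquad z=\frac{2NK\,w_t}{\beta\, s},
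\end{equation}
where $\xi$ is a standard Gaussian vector and $n$ is the number of nodes. Our results are stated in terms of $z$ and of an index $\cW\le e^{3z/2}$.
\begin{itemize}
\item[] {\bf Rounds and errors.} Let the subproblems be solved with total accuracy $\delta$. In expectation, only $O(\cW\log(1/\eps))$ rounds are further from equilibrium, in terms of regret, than both $\eps$ and an error floor. The floor has expected size $O(\cW\delta)$. The starting point and the errors may be chosen by an adversary who knows the perturbation. For $\delta=0$, almost surely every run converges linearly.
\item[] {\bf Equilibria.} Their expected number is at most $e^z$. If $z$ is small, then with probability $1-O(z)$ the equilibrium is unique and each exact round halves the distance to it. For two organizations and logit agents whose noise is at least the diameter of the reachable set, the order $z$ is optimal on every network up to a factor $O(\sqrt{\ln n})$.
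\item[] {\bf Network.} Neither $z$ nor $\cW$ increases with $t$, and small singular values of $M^t$ improve the bounds. In general our bound on $\cW$ is exponential in $1/s$. It is polynomial in $n$ and $N/(\beta s)$ on every network if $K$, $\lambda<\infty$ and a positive distance between aspired and reachable states are fixed.
\end{itemize}

Let us relate this to earlier work. Thresholds for the uniqueness of logit fixed points are studied in \cite{Wang}. Outside the contraction regime, the convergence of descent methods is usually derived from an error bound \cite{LT} or from the Kurdyka--{\L}ojasiewicz inequality \cite{ABS}, and error floors are known for semialgebraic functions \cite{BLMP}. The constants in these results depend on the instance. Generic linear perturbations are known to make critical points nondegenerate \cite{DL,DIL}, but these statements are qualitative. In the worst case, finding an $\eps$-stationary point of a smooth function takes a power of $1/\eps$ many queries already in the plane \cite{Vav,HZ}. Smoothed bounds are known for the $k$-means method \cite{AMR} and for gradient methods in zero-sum games \cite{AS}. That a random field reduces the number of critical points is familiar from statistical physics \cite{FL}. We are not aware of an earlier dimension-free smoothed bound that is logarithmic in $1/\eps$ and covers nonconvex nonsmooth problems without algebraic structure.

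The main new tool is Proposition \ref{prop:count}. It states that, after the perturbation, the values of the potential at all $\gamma$-approximate equilibria are covered by $23\,\cW$ intervals of length $\gamma$, in expectation and for every $\gamma>0$. Counting nearly critical values goes back to Yomdin \cite{Yom}, whose estimates need higher smoothness and depend on the dimension. We instead place a Gaussian cloud around each approximate equilibrium and transport the clouds by Minty's parametrization \cite{Min}. Their total mass is bounded by a Wills functional, which we use as a measure of distinguishability as in \cite{Mou}. The argument is carried out for a general class of two-block problems, in which the bound $e^z$ is best possible.

{\bf Notation.} We write $\Delta_n$ for the standard simplex, $e_j$ for the coordinate vectors and $e$ for the vector of ones. For a symmetric positive definite matrix $T$ we put $\|y\|_T=\la Ty,y\ra^{1/2}$. A function $F$ is $\sigma$-strongly convex if
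\[
F(\alpha y+(1-\alpha)y')\le \alpha F(y)+(1-\alpha)F(y')-\tfrac{\sigma}{2}\alpha(1-\alpha)\|y-y'\|^2
\]
for $\alpha\in[0,1]$, where $\sigma=0$ is allowed. A sequence converges linearly if its distance to the limit is bounded by a geometric sequence tending to zero. The \emph{Gaussian width} and the \emph{Wills functional} of a nonempty compact set $A\subset\R^d$ are
\[
w(A)=\E\max_{y\in A}\la\xi,y\ra,\qquad
W(A)=(2\pi)^{-d/2}\int_{\R^d}\max_{y\in A}e^{-\|x-y\|_2^2/2}\,dx .
\]
The functional $W$ is monotone under inclusion, invariant under isometries and multiplicative over Cartesian products. For an interval of length $b$ it equals $1+b/\sqrt{2\pi}$. We use the inequality of McMullen \cite{McM} in the form given by Vitale \cite{Vit}:
\begin{equation}\label{eq:mcm}
W(A)\le e^{w(A)} .
\end{equation}
Finally, $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$, and the convex hull of $n$ points from a ball of radius $b$ has width at most $b\sqrt{2\ln n}$.

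\section{Manipulation Model}

We recall the model of \cite{MS}, written in terms of states, and add the perturbation.

\subsection{Interaction network}

The network is given by an arbitrary column stochastic $(n\times n)$-matrix $M$. The states that can be brought about at the horizon $t$ form the polytope
\[
\cR_t=M^t\Delta_n .
\]
Its Euclidean diameter is denoted by $D_t\le\sqrt2$. Its Gaussian width is the number $w_t$ from \eqref{eq:z}. If the nodes have independent standard normal values, $w_t$ is the expected gain from choosing the best starting distribution rather than a fixed one. It is thus a decision-theoretic measure of how much the network remembers, cf.\ \cite{Lin}.

Organization $k$ picks a state $y_k\in\cR_t$, and we write $Y=(y_1,\dots,y_K)$. Starting distributions that lead to the same state are identified. For invertible $M$ nothing is lost by this.

\subsection{Agents}

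Agent $i$ has an aspired state $v_i\in\Delta_n$ and evaluates the organizations by the vector
\[
g_i(Y)=\left(\|v_i-y_1\|_2,\dots,\|v_i-y_K\|_2\right)^T .
\]
The choice follows an additive random utility model. Its probabilities minimize $\la g_i(Y),p_i\ra+E_i^*(p_i)$ over $p_i\in\Delta_K$, where $E_i^*$ is the conjugate of the surplus function.

\begin{ass}\label{ass:agents}
Each $E_i^*$ is continuous on $\Delta_K$ and $\beta$-strongly convex w.r.t.\ $\|\cdot\|_1$ with $\beta>0$. All choice probabilities are positive.
\end{ass}

By \cite{MNS}, this holds for the random utility models admitted in \cite{MS}. For the logit model with parameter $\mu$ we have $\beta=\mu$. We collect the probabilities in $P=(p_1,\dots,p_N)$ and use the norm $\|P\|_{\mathbb H}=(\sum_i\|p_i\|_1^2)^{1/2}$.

\subsection{Organizations}

Organization $k$ has a payoff function $\pi_k$ with a weight $1/\eta_k>0$. Given $P$, it solves
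\[
\min_{y_k\in\cR_t}\ \sum_{i=1}^Np_i^{(k)}\|v_i-y_k\|_2-\frac1{\eta_k}\pi_k(y_k)-\la c_k,y_k\ra .
\]
The $j$-th entry of $c_k$ is an additional value of informing node $j$. The model of \cite{MS} corresponds to $c_k=0$.

\begin{ass}\label{ass:org}
Each $\pi_k/\eta_k$ is continuous on $\Delta_n$ and $\sigma$-strongly concave w.r.t.\ $\|\cdot\|_2$, where $\sigma\ge0$. The entries of $c=(c_1,\dots,c_K)$ are independent centered Gaussians with standard deviation $s>0$. They are drawn once, after all other data have been fixed.
\end{ass}

\subsection{Network manipulation algorithm}

Both groups minimize the potential $\Phi_c(Y,P)=\Phi(Y,P)-\la c,Y\ra$, where
\begin{equation}\label{eq:pot}
\Phi(Y,P)=\sum_{i=1}^N\left(E_i^*(p_i)+\la g_i(Y),p_i\ra\right)-\sum_{k=1}^K\frac1{\eta_k}\pi_k(y_k).
\end{equation}
A pair $(Y,P)$ is an \emph{equilibrium} if each block minimizes $\Phi_c$ given the other one. For accuracies $\delta_1,\delta_2\ge0$ the algorithm reads as follows.
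\begin{tcolorbox}
Choose $Y_0\in\cR_t^K$. For $\ell=1,2,\dots$ choose
\begin{itemize}
\item[] $P_\ell$ with $\Phi_c(Y_{\ell-1},P_\ell)\le\min_P\Phi_c(Y_{\ell-1},P)+\delta_1$,
\item[] $Y_\ell$ with $\Phi_c(Y_\ell,P_\ell)\le\min_Y\Phi_c(Y,P_\ell)+\delta_2$.
\end{itemize}
\end{tcolorbox}
Any such sequence is called a \emph{run}, and we put $\delta=\delta_1+\delta_2$. Inexact solutions in the sense of \cite{MS} satisfy these inequalities. After round $\ell$ the organizations can gain at most $\delta_2$ by deviating, and the agents can gain
\[
\gamma_\ell=\Phi(Y_\ell,P_\ell)-\min_P\Phi(Y_\ell,P).
\]
This \emph{regret} is our measure of the distance from equilibrium.

\section{Inexact alternating minimization}\label{sec:gen}

Let $Q_1\subset\R^d$ be a compact convex set of Euclidean diameter $D$. Let $Q_2$ be a compact convex set in a finite-dimensional normed space.

\begin{ass}\label{ass:gen}
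The function $\Phi:Q_1\times Q_2\to\R$ is continuous, $\sigma$-strongly convex in $y\in Q_1$ with $\sigma\ge0$, and $\beta$-strongly convex in $p\in Q_2$ with $\beta>0$. For some $L>0$ and all arguments,
\begin{equation}\label{eq:cross}
\left|\Phi(y,p)-\Phi(y',p)-\Phi(y,p')+\Phi(y',p')\right|\le L\,\|y-y'\|_2\,\|p-p'\| .
\end{equation}
\end{ass}

The objective functions $f(y)+\la G_1(y),G_2(p)\ra+h(p)$ of \cite{Nes,MS} satisfy \eqref{eq:cross} with $L=L_1L_2$, if the first block carries the Euclidean norm. We put $\theta=L^2/\beta$. The condition imposed in those papers is $\theta<\sigma$, and we do not assume it.

Let $c=s\xi$ and $\Phi_c(y,p)=\Phi(y,p)-\la c,y\ra$. Equilibria, runs $(y_\ell,p_\ell)$ and regrets $\gamma_\ell$ are defined as above. We denote the minimizer of $\Phi(y,\cdot)$ by $p(y)$ and set
\[
\Psi(y)=\Phi(y,p(y)),\qquad \Psi_c(y)=\Psi(y)-\la c,y\ra .
\]
Strong convexity and \eqref{eq:cross} give
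\begin{equation}\label{eq:lip}
\|p(y)-p(y')\|\le\tfrac L\beta\|y-y'\|_2 .
\end{equation}
The regrets of the two blocks are
\[
r_1(y,p)=\Phi(y,p)-\Psi(y),\qquad r_2(y,p)=\Phi_c(y,p)-\min_{y'}\Phi_c(y',p).
\]
For $\gamma\ge0$ we consider the set of approximate equilibrium states
\[
S_\gamma(c)=\{y\in Q_1:\ r_1(y,p)+2r_2(y,p)\le\gamma\ \text{ for some }p\in Q_2\}.
\]
The equilibria are the pairs $(y,p(y))$ with $y\in S_0(c)$. The set $S_0(c)$ contains the minimizers of $\Psi_c$, so it is nonempty. For $\gamma>0$ we put
\[
\cN_\gamma(c)=\#\left\{k\in\mathbb Z:\ \Psi_c(S_\gamma(c))\ \text{ meets }\ [k\gamma,(k+1)\gamma)\right\}\ge1 .
\]
Since $S_\gamma$ has a closed graph and compact values, $\cN_\gamma(c)$ and $\#S_0(c)$ are measurable.

In order to exploit directions in which the blocks interact weakly, we localize \eqref{eq:cross}.

\begin{dfn}\label{dfn:chart}
Let $C\subset Q_1$ be nonempty, compact and convex, and let $T$ be symmetric positive definite. The pair $(C,T)$ is a \emph{chart} if, for $y,y'\in C$, the left-hand side of \eqref{eq:cross} is at most
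\[
\sqrt\beta\,\|y-y'\|_B\,\|p-p'\|,\qquad\text{where } B=T+\tfrac\sigma4I .
\]
The \emph{index} $\cW$ is the infimum of $\sum W(3TC/s)$ over all finite families of charts whose sets cover $Q_1$.
\end{dfn}

The pair $(Q_1,\theta I)$ is always a chart. Hence, by \eqref{eq:mcm},
\begin{equation}\label{eq:Wz}
\cW\le W(3\theta Q_1/s)\le e^{3z/2},\qquad\text{where } z=\frac{2\theta\,w(Q_1)}{s}.
\end{equation}

We first show that $\Psi_c$ can decrease at most quadratically around an approximate equilibrium.

\begin{lem}\label{lem:weak}
Let $(C,T)$ be a chart. Then $\Psi+\frac12\|\cdot\|_T^2$ is convex on $C$. For $\bar y\in C\cap S_\gamma(c)$ and $y\in C$ we have
\begin{equation}\label{eq:near}
\Psi_c(y)\ge\Psi_c(\bar y)-\gamma-\|y-\bar y\|_T^2 .
\end{equation}
If $\gamma=0$, the last term can be halved.
\end{lem}

\begin{proof}
Let $y,\bar y\in C$, $h=y-\bar y$ and $q=p(\bar y)$. For every $p\in Q_2$,
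\[
\Phi(y,p)-\Phi(y,q)\ge\tfrac\beta2\|p-q\|^2-\sqrt\beta\,\|h\|_B\|p-q\|\ge-\tfrac12\|h\|_B^2 .
\]
Therefore
\begin{equation}\label{eq:sand}
\Psi(y)\ge\Phi(y,q)-\tfrac12\|h\|_B^2 .
\end{equation}
Suppose that $\bar y=\alpha y+(1-\alpha)y'$ with $y'\in C$. We use the strong convexity of $\Phi(\cdot,q)$ and then \eqref{eq:sand} at $y$ and $y'$:
\[
\Psi(\bar y)\le\alpha\Psi(y)+(1-\alpha)\Psi(y')+\tfrac12\alpha(1-\alpha)\left(\|y-y'\|_B^2-\sigma\|y-y'\|_2^2\right).
\]
The last bracket is at most $\|y-y'\|_T^2$, which proves the first claim.

Now let $\bar y\in S_\gamma(c)$, with a corresponding $p$ and regrets $r_1,r_2$. The value of $\Phi_c(\cdot,p)$ at the midpoint of $y$ and $\bar y$ is at least $\Phi_c(\bar y,p)-r_2$. By strong convexity,
\[
\Phi_c(y,p)-\Phi_c(\bar y,p)\ge\tfrac\sigma4\|h\|_2^2-2r_2 .
\]
Replacing $p$ by $q$ changes the left-hand side by at most
\[
\sqrt\beta\,\|h\|_B\|p-q\|\le\tfrac12\|h\|_B^2+\tfrac\beta2\|p-q\|^2\le\tfrac12\|h\|_B^2+r_1 .
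\]
Together with \eqref{eq:sand} this gives
\[
\Psi_c(y)-\Psi_c(\bar y)\ge-\gamma+\tfrac\sigma4\|h\|_2^2-\|h\|_B^2=-\gamma-\|h\|_T^2 .
\]
If $\gamma=0$, then $p=q$ and no replacement is needed. In this case the lower bound is $\frac\sigma4\|h\|_2^2-\frac12\|h\|_B^2\ge-\frac12\|h\|_T^2$.
\end{proof}

For a chart $(C,T)$ and $a\in\{2,3\}$ we define on $\R^d$
\begin{equation}\label{eq:Theta}
\hat y(x)=\arg\min_{y\in C}\left\{\Psi(y)+\tfrac a2\|y\|_T^2-\la x,y\ra\right\},\qquad
\Theta(x)=x-aT\hat y(x).
\end{equation}
The function being minimized is $(a-1)$-strongly convex w.r.t.\ $\|\cdot\|_T$. So $\hat y$ and $\Theta$ are well defined and Lipschitz continuous. They do not depend on $c$. Nevertheless, this single map sends a neighborhood of every suitably shifted approximate equilibrium close to $c$.

\begin{lem}\label{lem:key}
Let $\bar y\in C\cap S_\gamma(c)$, and let $a=3$ or $\gamma=0$. Then, for all $x\in\R^d$,
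\[
\|\Theta(x)-c\|_{T^{-1}}^2\le\|x-c-aT\bar y\|_{T^{-1}}^2+2a\gamma .
\]
\end{lem}

\begin{proof}
Put $u=x-c-aT\bar y$ and $h=\hat y(x)-\bar y$. Up to a constant, the function minimized in \eqref{eq:Theta} equals $\Psi_c(y)+\frac a2\|y-\bar y\|_T^2-\la u,y-\bar y\ra$. We compare its values at $\bar y$ and at the minimizer, and then apply Lemma \ref{lem:weak}:
\begin{align*}
\Psi_c(\bar y)&\ge\Psi_c(\hat y(x))+\tfrac a2\|h\|_T^2-\la u,h\ra+\tfrac{a-1}2\|h\|_T^2\\
&\ge\Psi_c(\bar y)-\gamma+\tfrac a2\|h\|_T^2-\la u,h\ra .
\end{align*}
Since $\Theta(x)-c=u-aTh$, it follows that
\[
\|\Theta(x)-c\|_{T^{-1}}^2=\|u\|_{T^{-1}}^2+2a\left(\tfrac a2\|h\|_T^2-\la u,h\ra\right)\le\|u\|_{T^{-1}}^2+2a\gamma .\qedhere
\]
\end{proof}

The coefficient of the first term on the right is exactly one. A larger coefficient would cost a factor exponential in $d$ in the next proof.

\begin{prop}\label{prop:count}
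Under Assumption \ref{ass:gen},
\[
\E\,\#S_0(c)\le\min\{e^z,\cW\},\qquad \E\,\cN_\gamma(c)\le23\,\cW\quad\text{for every }\gamma>0 .
\]
\end{prop}

\begin{proof}
Fix a chart $(C,T)$ and $a\in\{2,3\}$. Let $\varphi_\rho$ be the centered Gaussian density with covariance $\rho^2T$, and put
\[
Z_\rho(c)=\int_{\R^d}\varphi_\rho(\Theta(x)-c)\,dx .
\]
We bound $Z_\rho$ from above on average and from below pointwise.

Let $g$ be the density of $c$. Since $\hat y(x)\in C$, Fubini's theorem gives
\begin{align}
\E Z_\rho(c)&=\int(\varphi_\rho*g)(\Theta(x))\,dx
\le\int\max_{y\in C}\,(\varphi_\rho*g)(x-aTy)\,dx\notag\\
&\le\int\max_{y\in C}\,g(x-aTy)\,dx=W(aTC/s).\label{eq:upper}
\end{align}
In the second inequality we moved the maximum under the convolution.

Now let $y_1,\dots,y_m$ be distinct points of $C\cap S_\gamma(c)$, where $a=3$ or $\gamma=0$. Put $x_j=c+aTy_j$. By Lemma \ref{lem:key},
\[
\varphi_\rho(x-x_j)\le e^{a\gamma/\rho^2}\varphi_\rho(\Theta(x)-c)\qquad\text{for all }x\text{ and }j .
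\]
We integrate this over the set of points that are strictly closer to $x_j$, in the norm $\|\cdot\|_{T^{-1}}$, than to all other $x_k$. These sets are disjoint. Under the density $\varphi_\rho(\cdot-x_j)$, the half-space of points at least as close to $x_k$ has the mass of the standard normal tail beyond $b=a\|y_j-y_k\|_T/(2\rho)$. This mass is at most $\frac12e^{-b^2/2}$. Hence
\begin{equation}\label{eq:lower}
e^{a\gamma/\rho^2}Z_\rho(c)\ge\sum_{j=1}^m\Big(1-\frac12\sum_{k\ne j}\exp\Big(-\frac{a^2\|y_j-y_k\|_T^2}{8\rho^2}\Big)\Big).
\end{equation}

For the first claim take $a=2$ and $\gamma=0$. Letting $\rho$ tend to zero along a sequence, we get $\#(C\cap S_0(c))\le\liminf Z_\rho(c)$. By Fatou's lemma and \eqref{eq:upper},
\[
\E\,\#(C\cap S_0(c))\le W(2TC/s).
\]
For the chart $(Q_1,\theta I)$ this is at most $e^z$ by \eqref{eq:mcm}. In general it is at most $W(3TC/s)$, since a translate of $2C$ lies in $3C$. Summation over a covering family gives the bound $\cW$.

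For the second claim take $a=3$ and $\rho^2=3\gamma$. Suppose that $\Psi_c(C\cap S_\gamma(c))$ meets $m'$ of the intervals $[k\gamma,(k+1)\gamma)$. List these intervals in increasing order and keep every sixth one, beginning with the first. Choose corresponding points $y_1,\dots,y_m$, so that $m\ge m'/6$. For $j<k$ we have $\Psi_c(y_k)-\Psi_c(y_j)\ge(6(k-j)-1)\gamma$. Then \eqref{eq:near} with $\bar y=y_k$ yields
\[
\|y_j-y_k\|_T^2\ge(6(k-j)-2)\gamma\ge4(k-j)\gamma .
\]
Now \eqref{eq:lower} gives
\[
e\,Z_\rho(c)\ge m\Big(1-\sum_{i\ge1}e^{-3i/2}\Big)\ge0.712\,m .
\]
Thus $m'\le23Z_\rho(c)$. We take expectations, use \eqref{eq:upper} and sum over the charts.
\end{proof}

\begin{remark}\label{rem:sharp}\rm
Under Assumption \ref{ass:gen} the bound $e^z$ is best possible for every $z>0$. Take $Q_1=Q_2=[-b,b]^d$ and $\Phi(y,p)=\theta\left(\frac12\|p\|_2^2-\la y,p\ra\right)$. The coordinates decouple. The $j$-th one has three equilibria if $|c^{(j)}|<\theta b$, and one if $|c^{(j)}|>\theta b$. We have $z=2d\sqrt{2/\pi}\,\theta b/s$. If $d\to\infty$ with $z$ fixed, then
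\[
\E\,\#S_0(c)=\left(1+2\,\Prob\left(|\xi^{(1)}|<\theta b/s\right)\right)^d=\Big(1+\frac{z+o(1)}d\Big)^d\to e^z .
\]
\end{remark}

We can now state the main result of this section.

\begin{thm}\label{thm:rounds}
Let Assumption \ref{ass:gen} hold, and fix $\delta_1,\delta_2\ge0$. There are random variables $\eps_*$ and $\ell_\eps$, $\eps>0$, which are functions of $c$ and satisfy
\[
\E\,\eps_*\le322\,\cW\,\delta,\qquad
\E\,\ell_\eps\le138\,\cW\,\log_2\Big(1+\frac{6\theta D^2}{\eps}\Big),
\]
such that in every run at most $\ell_\eps$ rounds have $\gamma_\ell>\max\{\eps,\eps_*\}$. In particular, $\limsup_\ell\gamma_\ell\le\eps_*$.
\end{thm}

\begin{proof}
Write $\psi_\ell=\Psi_c(y_\ell)$. By the definition of a run,
\begin{equation}\label{eq:desc}
\psi_\ell+\gamma_\ell=\Phi_c(y_\ell,p_\ell)\le\Phi_c(y_{\ell-1},p_\ell)+\delta_2\le\psi_{\ell-1}+\delta,
\end{equation}
and $y_\ell\in S_{\gamma_\ell+2\delta}(c)$. We put $\eps_*=14\,\delta\,\cN_{3\delta}(c)$ if $\delta>0$, and $\eps_*=0$ otherwise.

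First we bound how far the errors can push the potential upwards. Let $\delta>0$, $j<\ell$, and let $k$ be an integer with $3k\delta\in(\psi_j,\psi_\ell]$. Consider the first $i>j$ with $\psi_i\ge3k\delta$. Then $\psi_{i-1}<3k\delta\le\psi_i$, so \eqref{eq:desc} gives $\gamma_i<\delta$ and $\psi_i<3k\delta+\delta$. Hence $y_i\in S_{3\delta}(c)$, and $k$ is counted in $\cN_{3\delta}(c)$. Consequently,
\[
\psi_\ell-\psi_j\le3\delta\left(\cN_{3\delta}(c)+1\right)\le\tfrac12\eps_*-\delta\qquad\text{for all }j\le\ell .
\]
For $\delta=0$ the inequality between the outer terms is immediate from \eqref{eq:desc}.

Call round $\ell$ \emph{active} if $\gamma_\ell>\eps_*$. For an active round and every $j<\ell$,
\begin{equation}\label{eq:record}
\psi_\ell\le\psi_{\ell-1}+\delta-\gamma_\ell\le\psi_j+\tfrac12\eps_*-\gamma_\ell\le\psi_j-\tfrac12\gamma_\ell .
\end{equation}
Fix $\gamma>0$ and consider the active rounds with $\gamma<\gamma_\ell\le2\gamma$. Since $\delta<\gamma_\ell/14$, their states lie in $S_{3\gamma}(c)$. By \eqref{eq:record}, their values $\psi_\ell$ differ pairwise by more than $\gamma/2$. An interval of length $3\gamma$ contains at most six such values. So there are at most $6\,\cN_{3\gamma}(c)$ of these rounds.

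It remains to bound the range of the regrets. By \eqref{eq:cross} and the choice of $p_\ell$,
\[
\gamma_\ell\le\delta_1+LD\,\|p_\ell-p(y_\ell)\|\le\delta_1+D\sqrt{2\theta\gamma_\ell}\le\delta_1+\tfrac12\gamma_\ell+\theta D^2 .
\]
Thus $\gamma_\ell\le3\theta D^2$ in active rounds. We define $\ell_\eps$ as the sum of $6\,\cN_{3\gamma}(c)$ over all $\gamma=2^i\eps<3\theta D^2$ with $i=0,1,\dots$. The sum has at most $\log_2(1+6\theta D^2/\eps)$ terms. Both expectations are now bounded by Proposition \ref{prop:count}.
\end{proof}

The exceptional rounds need not be the first ones, since a run may rest near an unstable equilibrium and leave it later. In any case, one of the first $\ell_\eps+1$ rounds has regret at most $\max\{\eps,\eps_*\}$.

\begin{remark}\rm
Theorem \ref{thm:rounds} covers the projected gradient method. Let $\phi$ be any function with $H$-Lipschitz gradient on $\R^d$, and put $F=H\|\cdot\|_2^2-\phi$. Take
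\[
\Phi(y,p)=H\|y\|_2^2-\la p,y\ra+F^*(p),
\]
and let $Q_2$ be a ball containing $\nabla F(Q_1)$. Assumption \ref{ass:gen} holds with $\theta=3H$, and $\Psi=\phi$. An exact run is the projected gradient method for $\phi-\la c,\cdot\ra$ on $Q_1$ with step size $1/(2H)$. Moreover, $\gamma_\ell\ge\frac H2\|y_\ell-y_{\ell-1}\|_2^2$. So the expected number of steps longer than $\eps$ is $O\big(e^{9Hw(Q_1)/s}\log(2+D/\eps)\big)$, with an absolute constant.
\end{remark}

Next we show that exact runs converge. This statement is qualitative. It combines Lemma \ref{lem:key} with a genericity argument as in \cite{DL} and the error bound technique of \cite{LT}.

\begin{thm}\label{thm:linear}
Let Assumption \ref{ass:gen} hold and $\delta=0$. Almost surely, every run has the following properties. The sequence $p_\ell$ converges linearly to some $p^*$. The distance of $y_\ell$ from the finite set $\{y\in S_0(c):p(y)=p^*\}$ converges linearly to zero.
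\end{thm}

\begin{proof}
We use the chart $(Q_1,\theta I)$ and $a=3$. Suppose that $\Theta(x)=c$. Then $y=\hat y(x)$ minimizes $\Psi_c+\frac{3\theta}2\|\cdot-y\|_2^2$, and hence also $\Phi_c(\cdot,p(y))+\frac{3\theta}2\|\cdot-y\|_2^2$. By convexity it minimizes $\Phi_c(\cdot,p(y))$, so $y\in S_0(c)$. Lemma \ref{lem:key} gives the converse, and thus $\Theta^{-1}(c)=c+3\theta S_0(c)$. By Proposition \ref{prop:count} this set is almost surely finite.

The map $\Theta$ is Lipschitz. By Rademacher's theorem and the area formula \cite{EG}, the points at which it has no invertible derivative are mapped to a null set. So almost surely $\Theta$ has an invertible derivative at every point of $\Theta^{-1}(c)$. By compactness, there is then a constant $b_1$ with
\[
\operatorname{dist}(x,\Theta^{-1}(c))\le b_1\|\Theta(x)-c\|_2\qquad\text{for all }x\in c+3\theta Q_1 .
\]
For $x=c+3\theta y_\ell$, Lemma \ref{lem:key} gives $\|\Theta(x)-c\|_2^2\le6\theta\gamma_\ell$. Hence there are a constant $b_2$ and points $y_\ell^*\in S_0(c)$ with $\|y_\ell-y_\ell^*\|_2^2\le b_2\gamma_\ell$. Applying \eqref{eq:near} at both points, we get
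\[
|\psi_\ell-\Psi_c(y_\ell^*)|\le b_3\gamma_\ell,\qquad b_3=1+\theta b_2 .
\]

By \eqref{eq:desc}, $\psi_\ell$ decreases to a limit $\psi_\infty$, and $\gamma_\ell\to0$. As $S_0(c)$ is finite, $\Psi_c(y_\ell^*)=\psi_\infty$ for large $\ell$. Then $\psi_\ell-\psi_\infty\le b_3(\psi_{\ell-1}-\psi_\ell)$, so $\psi_\ell$ and $\gamma_\ell$ converge linearly. Since $\|p_{\ell+1}-p_\ell\|^2\le2\gamma_\ell/\beta$, the sequence $p_\ell$ converges linearly to some $p^*$. Finally, $p(y_\ell^*)\to p^*$ by \eqref{eq:lip}, so $p(y_\ell^*)=p^*$ for large $\ell$.
\end{proof}

For small $z$ the perturbation even restores a global contraction. The following lemma is a continuous relative of the isolation lemma \cite{MVV,BV}. Its proof follows the contact set method of Alexandrov, Bakelman and Pucci \cite{CC}.

\begin{lem}\label{lem:iso}
Let $\omega>0$ and $\zeta=\omega\,w(Q_1)/s$. With probability at least $e^{-\zeta-\pi\zeta^2}$ there is $y^*\in Q_1$ such that
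\begin{equation}\label{eq:growth}
\Psi_c(y)\ge\Psi_c(y^*)+\tfrac\omega2\|y-y^*\|_2^2\qquad\text{for all }y\in Q_1 .
\end{equation}
\end{lem}

\begin{proof}
After a translation we may assume $0\in Q_1$. Let $\Gamma$ be the closed set of all $c$ for which such a point $y^*(c)$ exists, and put $J(c)=c-\omega y^*(c)$. Adding two instances of \eqref{eq:growth}, we get
\[
\la c-c',y^*(c)-y^*(c')\ra\ge\omega\|y^*(c)-y^*(c')\|_2^2 .
\]
Hence $J$ is $1$-Lipschitz on $\Gamma$. It also maps $\Gamma$ onto $\R^d$. Indeed, if $y$ minimizes $\Psi-\frac\omega2\|\cdot\|_2^2-\la x,\cdot\ra$, then \eqref{eq:growth} holds with $c=x+\omega y$ and $y^*=y$.

A $1$-Lipschitz map does not increase Lebesgue measure. Therefore $\int_\Gamma u(J(c))\,dc\ge\int u(x)\,dx$ for every Borel function $u\ge0$. Let $g$ be the density of $c$, and take $u(x)=\min_{y\in Q_1}g(x+\omega y)$. Then $g(c)\ge u(J(c))$ on $\Gamma$. By Jensen's inequality,
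\[
\Prob(c\in\Gamma)\ge\E\exp\Big(-\frac\omega s\max_{y\in Q_1}\la\xi,y\ra-\frac{\omega^2D^2}{2s^2}\Big)\ge\exp\Big(-\zeta-\frac{\omega^2D^2}{2s^2}\Big).
\]
It remains to use $D\le\sqrt{2\pi}\,w(Q_1)$.
\end{proof}

\begin{thm}\label{thm:contr}
Let Assumption \ref{ass:gen} hold and $\nu\in(0,1)$. With probability at least $\exp(-z/\nu-\pi z^2/\nu^2)$, the function $\Psi_c$ has a unique minimizer $y^*$, and every run satisfies
\[
\|y_\ell-y^*\|_2\le\nu^\ell\|y_0-y^*\|_2+\frac1{1-\nu}\sqrt{\frac{3\nu\delta}{\theta}} .
\]
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:iso} with $\omega=2\theta/\nu$, so that $\zeta=z/\nu$. Let $p^*=p(y^*)$ and $R_\ell=\|y_\ell-y^*\|_2$. From \eqref{eq:growth}, \eqref{eq:cross} and the choice of $y_\ell$ we obtain
\[
\tfrac\omega2R_\ell^2\le\Phi_c(y_\ell,p^*)-\Phi_c(y^*,p^*)\le\delta_2+LR_\ell\|p_\ell-p^*\| .
\]
Hence $R_\ell\le\frac{2L}\omega\|p_\ell-p^*\|+\sqrt{2\delta_2/\omega}$. By \eqref{eq:lip} and the choice of $p_\ell$,
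\[
\|p_\ell-p^*\|\le\tfrac L\beta R_{\ell-1}+\sqrt{2\delta_1/\beta}.
\]
Altogether,
\[
R_\ell\le\nu R_{\ell-1}+\nu\sqrt{2\delta_1/\theta}+\sqrt{\nu\delta_2/\theta}\le\nu R_{\ell-1}+\sqrt{3\nu\delta/\theta},
\]
and the claim follows by induction.
\end{proof}

\begin{remark}\rm
The counterpart of the factor $1/(1-\nu)$ is missing in \cite[Theorem 3.1]{MS}, but it is needed there too. For $\Phi=\frac12y^2-\sqrt\lambda\,yp+\frac12p^2$, $c=0$ and $\delta_1=0$, the sequence $y_\ell=\lambda y_{\ell-1}+\sqrt{\delta_2}$ is admissible. It tends to $\sqrt{\delta_2}/(1-\lambda)$.
\end{remark}

\section{Convergence Analysis}

We return to the potential \eqref{eq:pot}, with $Q_1=\cR_t^K\subset\R^{nK}$ and $Q_2=\Delta_K^N$. Assumptions \ref{ass:agents} and \ref{ass:org} are in force throughout.

\begin{lem}\label{lem:const}
The potential satisfies Assumption \ref{ass:gen} with $\theta=N/\beta$. Moreover, $D^2\le2K$, and the two definitions \eqref{eq:z} and \eqref{eq:Wz} of $z$ agree.
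\end{lem}

\begin{proof}
The convexity properties follow by summation. By the H\"older and Cauchy--Schwarz inequalities, the left-hand side of \eqref{eq:cross} is at most
\begin{equation}\label{eq:crossmodel}
\Big(\sum_{i=1}^N\|g_i(Y)-g_i(Y')\|_\infty^2\Big)^{1/2}\|P-P'\|_{\mathbb H}.
\end{equation}
Each summand is at most $\max_k\|y_k-y_k'\|_2^2$, so we can take $L=\sqrt N$. Finally, $D^2=KD_t^2$ and $w(Q_1)=Kw_t$.
\end{proof}

The network therefore enters only through the polytope $\cR_t$.

\begin{lem}\label{lem:width}
Both $w_t$ and $\cW$ are nonincreasing in $t$, and
\[
D_t/\sqrt{2\pi}\le w_t\le D_t\sqrt{2\ln n}.
\]
If $M$ is primitive, then $w_t$ tends to zero geometrically. If $M$ is the lazy random walk on a connected regular graph, then $w_t=O(t^{-1/4}\sqrt{\ln n})$ with an absolute constant.
\end{lem}

\begin{proof}
We have $\cR_{t+1}=M^t(M\Delta_n)\subset\cR_t$, and charts can be restricted to smaller sets. This gives the monotonicity. The two inequalities hold because $\cR_t$ is the convex hull of the $n$ columns of $M^t$. For primitive $M$ these columns converge geometrically to a common limit.

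For the lazy walk on a connected regular graph, the return probabilities satisfy $(M^t)_{jj}-1/n=O(t^{-1/2})$ with an absolute constant \cite{LO}. Since $M$ is symmetric, $\|M^te_j-e/n\|_2^2=(M^{2t})_{jj}-1/n$. So the columns lie in a ball of radius $O(t^{-1/4})$.
\end{proof}

The estimate \eqref{eq:Wz} is exponential in $1/s$. Let us identify two situations in which the index is polynomial. We denote the singular values of $M^t$ by $\varsigma_1\ge\dots\ge\varsigma_n$ and put $\varsigma_{n+1}=0$.

\begin{lem}\label{lem:poly}
\begin{itemize}
\item[(i)] For every $m\in\{0,\dots,n\}$,
\[
\cW\le\Big(1+\frac{2N}{\beta s}\Big)^{Km}\exp\Big(\frac{3NK}{\beta s}\,\varsigma_{m+1}\sqrt{2\ln n}\Big).
\]
\item[(ii)] Let $\sigma>0$ and $\lambda=N/(\beta\sigma)$. If all $v_i$ have distance at least $r>0$ from $\cR_t$, then
\[
\cW\le n^{K\lceil128\lambda/r^2\rceil}\Big(1+\frac{4N}{\beta s}\Big)^{16K\lambda}.
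\]
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:Wz}, $\cW\le W(3\theta\cR_t/s)^K$. Along each of the first $m$ left singular vectors of $M^t$, the set $\cR_t$ projects into an interval of length $\sqrt2$. Each such interval contributes a factor $1+3\theta/(s\sqrt\pi)\le1+2\theta/s$. The projection of $\cR_t$ onto the orthogonal complement is the convex hull of $n$ points of norm at most $\varsigma_{m+1}$. We bound its contribution by \eqref{eq:mcm}.

(ii) Put $m=\lceil128\lambda/r^2\rceil$ and $\varrho^2=r^2/(64\lambda)$. We cover $\cR_t$ by Maurey's method \cite{Pis}. Every $y\in\cR_t$ is the mean of a random column of $M^t$. The average of $m$ independent copies has mean squared distance at most $2/m\le\varrho^2$ from $y$. Thus $\cR_t$ is covered by at most $n^m$ balls of radius $\varrho$ with centers in $\cR_t$.

Choose one center $o_k$ for each $k$. Let $C$ be the product of the corresponding balls, intersected with $Q_1$. At most $n^{Km}$ such sets cover $Q_1$. Put $u_{ik}=(o_k-v_i)/\|o_k-v_i\|_2$. On the $k$-th factor of $C$, the gradient of $\|v_i-\cdot\|_2$ differs from $u_{ik}$ by at most $2\varrho/r$. Hence, for $Y,Y'\in C$ and $h_k=y_k-y_k'$,
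\begin{align*}
\frac1\beta\sum_{i}\|g_i(Y)-g_i(Y')\|_\infty^2
&\le\frac1\beta\sum_{i,k}\Big(2\la u_{ik},h_k\ra^2+\frac{8\varrho^2}{r^2}\|h_k\|_2^2\Big)\\
&=\sum_k\Big(\la B_kh_k,h_k\ra+\frac\sigma8\|h_k\|_2^2\Big),
\end{align*}
where $B_k=\frac2\beta\sum_iu_{ik}u_{ik}^T$.

The matrix $B_k$ has trace $2\theta$, so at most $16\lambda$ of its eigenvalues exceed $\sigma/8$. Let $\Pi_k$ be the orthogonal projection onto the corresponding eigenspaces. Then $B_k\preceq2\theta\Pi_k+\frac\sigma8I$. Let $\Pi$ be block diagonal with blocks $\Pi_k$. By \eqref{eq:crossmodel}, $(C,T)$ is a chart for $T=2\theta\Pi+\alpha(I-\Pi)$ and every $\alpha>0$. As in (i),
\[
W(3TC/s)\le\Big(1+\frac{6\theta}{s\sqrt\pi}\Big)^{16K\lambda}e^{3\alpha w(Q_1)/s}.
\]
We sum over the sets $C$ and let $\alpha\to0$.
\end{proof}

We are ready to present the main result on the network manipulation algorithm.

\begin{thm}\label{thm:main}
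Let $M$ be any column stochastic matrix, let $t\ge0$, and let Assumptions \ref{ass:agents} and \ref{ass:org} hold. Let $z$ be given by \eqref{eq:z}. The index satisfies $\cW\le e^{3z/2}$ and the bounds of Lemma \ref{lem:poly}. Moreover:
\begin{itemize}
\item[(a)] For $\delta_1,\delta_2\ge0$ and $\eps>0$, at most $\ell_\eps$ rounds of any run have regret $\gamma_\ell>\max\{\eps,\eps_*\}$. Here $\ell_\eps$ and $\eps_*$ do not depend on the run, and
\[
\E\,\ell_\eps\le138\,\cW\,\log_2\Big(1+\frac{12NK}{\beta\eps}\Big),\qquad \E\,\eps_*\le322\,\cW\,\delta .
\]
\item[(b)] Almost surely, every run with $\delta=0$ converges linearly to an equilibrium.
\item[(c)] The expected number of equilibria is at most $\min\{e^z,\cW\}$. The probability that there is more than one is at most $2z$. If $M$ is primitive, then almost surely the equilibrium is unique at all sufficiently long horizons.
\item[(d)] For $\nu\in(0,1)$, with probability at least $\exp(-z/\nu-\pi z^2/\nu^2)$ the potential $\Phi_c$ has a unique minimizer $(Y^*,P^*)$, and every run satisfies
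\[
\|Y_\ell-Y^*\|_2\le\nu^\ell\|Y_0-Y^*\|_2+\frac1{1-\nu}\sqrt{\frac{3\nu\beta\delta}{N}} .
\]
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{lem:const}, parts (a) and (d) are Theorems \ref{thm:rounds} and \ref{thm:contr}.

The first claim of (c) is Proposition \ref{prop:count}. Since an equilibrium always exists, the probability of more than one is at most $\min\{1,e^z-1\}\le2z$. For primitive $M$ these bounds are summable over $t$ by Lemma \ref{lem:width}, and the Borel--Cantelli lemma applies.

For (b) we use Theorem \ref{thm:linear}. It suffices to show that, if $S_0(c)$ is finite, there are no two equilibria $(Y,P^*)$ and $(Y',P^*)$ with $Y\ne Y'$. Otherwise the convex function $\Phi_c(\cdot,P^*)$ is minimal on the whole segment $[Y,Y']$. Each of its convex summands is then affine there. As the entries of $P^*$ are positive, all $g_i$ are affine on the segment. So for each point $\bar Y$ of the segment, $\Phi(\bar Y,\cdot)$ is a convex combination of $\Phi(Y,\cdot)$ and $\Phi(Y',\cdot)$, and it is minimized by $P^*$. The segment thus lies in $S_0(c)$, a contradiction.
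\end{proof}

The last result shows that the size of $\cR_t$ is the right network parameter for uniqueness, separately for each network.

\begin{prop}\label{prop:low}
Let $K=2$, and let the agents follow the logit model with parameter $\mu$. Let $M$ and $t$ be arbitrary with $0<D_t\le\mu$. For all $N$ and $s$, the supremum of the probability of more than one equilibrium, taken over aspired states and concave payoffs, lies between
\[
\frac1{15}\min\Big\{1,\frac{ND_t}{\mu s}\Big\}\qquad\text{and}\qquad \min\Big\{1,\,12\sqrt{\ln n}\ \frac{ND_t}{\mu s}\Big\}.
\]
\end{prop}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}(c) and Lemma \ref{lem:width}.

For the lower bound choose $y^0,y^1\in\cR_t$ at distance $D_t$, and put $u=(y^1-y^0)/D_t$. Let $v_i=y^0$ for all $i$, $\eta_1=\eta_2=1$, and
\[
\pi_1(y)=\tfrac N2\la u,y\ra-\Lambda\operatorname{dist}(y,[y^0,y^1]),\qquad
\pi_2(y)=-\Lambda\left\|y-\tfrac12(y^0+y^1)\right\|_2 .
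\]
Suppose that $\Lambda>2N+\max_k\|c_k\|_2$. The probability of this event tends to one as $\Lambda\to\infty$. On it, the penalties dominate the Lipschitz constants of all other terms. So the second organization chooses the midpoint, and the first one chooses $y^0+\alpha u$ with $\alpha\in[0,D_t]$.

Let $q$ be the probability with which each agent chooses the first organization. Up to a constant, its objective function is
\[
\left(N(q-\tfrac12)-\la c_1,u\ra\right)\alpha .
\]
The logit responses to $\alpha=0$ and $\alpha=D_t$ are $q=\frac12\pm\frac12\tanh\frac{D_t}{4\mu}$, respectively. Hence both endpoints give equilibria whenever
\[
|\la c_1,u\ra|\le\frac N2\tanh\frac{D_t}{4\mu}.
\]
As $D_t\le\mu$, the right-hand side is at least $0.12\,ND_t/\mu$. A standard normal variable lies in $[-b,b]$ with probability at least $0.68\min\{1,b\}$. Since $0.68\cdot0.12>1/15$, the claim follows for large $\Lambda$.
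\end{proof}

With $c=0$ the same construction has two equilibria whenever $D_t>0$. So mixing alone, without the perturbation, does not give uniqueness.

Let us summarize how the components of the model act on these bounds.
\begin{itemize}
\item[] {\bf Interaction network.} Condition \eqref{eq:MS} favors permutation matrices and short horizons. In Theorem \ref{thm:main} the order is reversed. A permutation matrix has the largest possible reachable set, and every further period shrinks that set or leaves it unchanged. For lazy walks on connected regular graphs, $z\le1$ holds once $t$ is of order $(NK/(\beta s))^4\ln^2n$, however long the mixing time is. By Lemma \ref{lem:poly}(i), a network with few slow modes has a polynomial index for fixed $K$, once its other modes have died out.
\item[] {\bf Agents.} They enter through $N/\beta$, so random choice has the stabilizing effect observed in \cite{MS}. A large value of $N/\beta$ may create many equilibria. Under the perturbation, it destroys neither the logarithmic dependence on $\eps$ nor the linear dependence of the error floor on $\delta$.
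\item[] {\bf Organizations.} Strongly concave payoffs are not needed for convergence. By Lemma \ref{lem:iso}, random node values supply a quadratic growth of order $s/(Kw_t)$ around the minimizer. Strong concavity is still useful, since it yields the polynomial bound of Lemma \ref{lem:poly}(ii).
\end{itemize}

Some questions remain open. Remark \ref{rem:sharp} concerns the general class of Section \ref{sec:gen}, and for large $z$ the network model may admit a better bound than $e^z$. We do not know whether the factor $\cW$ is necessary in the number of rounds. We also do not know whether the distance condition in Lemma \ref{lem:poly}(ii) can be dropped.

\end{document}
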